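# Data Schedules Can Be Read Off the Learning Rate Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

Mid-training (MT) spends a limited supply of valuable tokens within a longer run on pretraining (PT) data. The best timing for these tokens depends on the learning rate (LR) schedule, which is known, and on the spectrum of the problem, which is not. We ask: *Can a data schedule be chosen from the LR schedule alone?* We answer this in the noisy quadratic model of Wen et al. (2026). For any nonincreasing LR schedule $\eta$, the MT ratio $1-\eta(t+n)/\eta(t)$ is at least as good as every data schedule with MT budget $n$, on every spectrum. It uses the same compute and at most $1+\ln(\eta_{\max}/\eta_{\min})$ times as many MT tokens, and this factor is exactly optimal in the worst case. For linear, cosine and other power-type decays, we then determine the smallest possible factor over power-law spectra. It is bounded, doubly logarithmic or logarithmic according to the spectral exponent, and we find the leading constant in both unbounded cases. In contrast, two-stage and linear-ramp data schedules can require a polynomial factor even when tuned to the problem.

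## 1 Introduction

Language models are trained on plentiful PT data and much scarcer MT data. A *data schedule* $\gamma(t)\in[0,1]$ specifies the share of MT tokens in the batch at time $t$. Wen et al. (2026) showed that changing the LR schedule can reverse the ranking of two data schedules. In a noisy quadratic model with a power-law spectrum, they also computed the optimal data schedule for linear decay.

That optimum depends on the spectral exponent and on other parameters that a practitioner does not observe. Dependence on the LR schedule is easier to accommodate, since the LR schedule is fixed before training. This leads to our question: *given only the LR schedule, how many MT tokens does one data schedule need in order to match the best schedule of budget $n$ on every problem?* We call such a schedule *universal*, and we call the smallest sufficient multiple of $n$ the *overhead*.

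We find that **MT tokens should be spent at the rate at which the logarithm of the LR falls.** For nonincreasing $\eta$, extended by zero after training ends, the schedule

$$\gamma^\circ(t)=1-\frac{\eta(t+n)}{\eta(t)}\tag{1}$$

is universal. It uses at most $n(1+\ln\kappa)$ MT tokens, where $\kappa=\eta_{\max}/\eta_{\min}$. No spectral assumption is needed, and the rule extends to schedules with warmup or restarts (Section 2.2).

We next show that **the factor $1+\ln\kappa$ cannot be improved in general**, even if the loss is allowed to exceed the optimum by any fixed factor (Section 2.3).

For the usual decay shapes, **the overhead has a phase transition in the spectral exponent** (Section 2.4). Under linear decay the critical exponent is $3$, the upper end of the range solved by Wen et al. One schedule serves that entire range with doubly logarithmic overhead.

Finally, **the untuned rule can be far more token-efficient than tuned standard schedules.** On some problems, the two schedule families in the experiments of Wen et al. need a polynomial overhead where (1) needs a logarithmic one. Our guarantee also extends to discrete SGD and to noise generated by the MT samples themselves (Section 3).

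## 2 Theoretical Analysis

### 2.1 Setup

**Training dynamics.** We use the model of Wen et al. (2026). The MT and PT Hessians are the diagonal matrices $H=\mathrm{diag}(H_0,H_1,0)$ and $G=\mathrm{diag}(H_0,0,H_2)$. Their blocks describe shared, MT-specific and PT-specific features. With diagonal noise covariance $\Sigma$, training on $[0,T]$ follows

$$d\theta_t=-\eta(t)\big[\gamma(t)H+(1-\gamma(t))G\big]\theta_t\,dt+\eta(t)\sqrt{h\Sigma}\,dB_t .$$

The LR is measurable, bounded, and positive almost everywhere. The objective is $\frac12\mathbb E[\theta_T^\top H\theta_T]$. We drop the shared block, whose contribution does not depend on $\gamma$. Writing $R_\gamma(t)=\int_t^T\eta\gamma$, the Itô isometry gives

$$J(\gamma)=\frac12\sum_i\lambda_i\Big[\theta_i(0)^2e^{-2\lambda_iR_\gamma(0)}+h\nu_i\int_0^T\eta(t)^2e^{-2\lambda_iR_\gamma(t)}dt\Big].\tag{2}$$

An *instance* is a finite list of MT-specific eigenvalues $\lambda_i>0$, noise variances $\nu_i\ge0$ and initial values $\theta_i(0)$. Let $\mathcal P_\infty$ be the class of all instances.

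**Power-law spectra.** Averaging (2) over the spectral model of Wen et al. gives

$$J(\gamma)=\frac{B}{(g'+R_\gamma(0))^{a}}+V\int_0^T\frac{\eta(t)^2}{(g+R_\gamma(t))^{b}}\,dt,\tag{3}$$

where $B\ge0$, $V>0$, $0<g'<g$ and $1<a<\min\{2,b\}$. For finite $b>1$, let $\mathcal P_b$ be the class of objectives (3) whose variance exponent is at most $b$.

**Universal schedules.** The *cost* of $\gamma$ is $|\gamma|=\int_0^T\gamma$. Given a budget $n=\alpha T$ with $0<\alpha<1$, we call $\gamma$ *feasible* if $|\gamma|\le n$. A schedule $\hat\gamma$ is *universal* for $\mathcal P_b$ if

$$J(\hat\gamma)\le J(\gamma)\quad\text{for every }J\in\mathcal P_b\text{ and every feasible }\gamma.$$

The *overhead* $\Pi_b$ is the infimum of $|\hat\gamma|/n$ over universal schedules. Both sides of the comparison use the same horizon and LR schedule. Only the competitor $\gamma$ may depend on the problem.

### 2.2 One Data Schedule Works for Every Spectrum

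Let $m_t(x)$ be the measure of $\{s\in[t,T]:\eta(s)>x\}$, and define

$$\gamma^\circ(t)=\frac1{\eta(t)}\int_0^{\eta(t)}\mathbf 1\{m_t(x)<n\}\,dx .\tag{4}$$

**Theorem 2.1.** *For every LR schedule, $\gamma^\circ$ is universal for $\mathcal P_\infty$ and for every $\mathcal P_b$. Moreover:*

*(i) If $\eta$ takes values in $[\eta_{\max}/\kappa,\eta_{\max}]$, then $|\gamma^\circ|\le n(1+\ln\kappa)$.*

*(ii) If $\eta$ is nonincreasing, then (4) equals (1) almost everywhere, and $|\gamma^\circ|\le n\big(2+\ln\frac{\eta(0)}{\eta(T-n)}\big)$.*

Part (ii) covers decay to zero. The proof is in Appendix C.

**Interpretation of Theorem 2.1.** Under a decreasing LR, the error present at time $t$ is suppressed most strongly by spending the whole budget on $[t,t+n]$. Rule (1) gives $R_{\gamma^\circ}(t)=\int_t^{t+n}\eta$, so it achieves this best suppression for all $t$ at once. It takes familiar forms for standard LR schedules.

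| LR schedule | Data schedule given by (1) |
|---|---|
| Constant | PT only, then MT only, with overhead $1$ |
| Exponential decay | A fixed mixture, then MT only |
| Linear decay | MT ratio proportional to $1/\eta(t)$, then MT only |
| Stable phase, then decay | MT data enters $n$ steps before the decay starts |

The last row agrees with the ordering of MT entry and LR decay that Wen et al. found by sweeping the LR. For their ratio $\kappa=50$, the overhead is below $4.92$.

### 2.3 The Logarithmic Overhead Is Exactly Optimal

Matching the best value of $R_\gamma(t)$ at every $t$ could be wasteful, since no single competitor attains all of those values. In the worst case, nothing is wasted.

**Theorem 2.2.** *Let $\kappa>1$, $D\ge1$ and $\varepsilon>0$. There are a nonincreasing LR schedule with $\eta_{\max}/\eta_{\min}=\kappa$ and a budget $n$ with the following property. If $J(\hat\gamma)\le D\inf_{|\gamma|\le n}J(\gamma)$ on all one-dimensional instances, then*

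$$|\hat\gamma|\ge(1+\ln\kappa-\varepsilon)\,n .$$

Thus the supremum of $\Pi_\infty$ over budgets and LR schedules of ratio $\kappa$ equals $1+\ln\kappa$. The proof is in Appendix D.

### 2.4 Standard LR Decays Have Three Regimes

**Theorem 2.3 (Informal).** *Let the LR decay linearly over a fixed final fraction of training, possibly all of it. Put $\delta=\alpha+\eta_{\min}/\eta_{\max}$. As $\delta\to0$,*

$$\Pi_b=\Theta(1)\ \ (1<b<3),\qquad \Pi_3\sim4^{-1/3}\ln\ln\tfrac1\delta,\qquad \Pi_b\sim c_b\ln\tfrac1\delta\ \ (3<b\le\infty).$$

*The constants $c_b$ are explicit, and $c_\infty=(3/128)^{1/3}\approx0.286$. Cosine decay has the same three regimes, with critical exponent $5/2$.*

Appendix B gives the formal statement, and Appendix E gives the proof.

**Interpretation of Theorem 2.3.** Divide the decay into periods in each of which the LR halves.

- When $b<3$, the allocations to successive periods can decrease geometrically, so a bounded total suffices.
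- When $b>3$, the optimum concentrates on a few periods. Their location depends on the unknown scale $g$, so a universal schedule must pay for every period.
- When $b=3$, the optimum spreads its tokens evenly over the first $j$ periods, for an unknown $j$. A universal schedule gives period $j$ a share of order $1/j$, and the harmonic sum produces the second logarithm.

For arbitrary spectra, the asymptotically best schedule we construct is essentially (1) multiplied by $0.286$, with extra MT data near both ends of the decay.

## 3 Additional Results

### 3.1 Tuned standard schedules can need polynomially more tokens

Both families tested by Wen et al. use MT data only in a final window. In that window, a Two-Stage (TS) schedule has constant ratio $\gamma_{\rm end}$, while a Zero-then-Linear (ZL) schedule rises linearly from $0$ to $\gamma_{\rm end}$.

**Theorem 3.1 (Informal).** *In the setting of Theorem 2.3, there is a two-dimensional instance on which every TS or ZL schedule needs $\Omega(n/\sqrt\delta)$ MT tokens to come within a fixed factor of the best feasible loss.*

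Rule (1) matches that loss with $n(\ln\frac1\delta+O(1))$ tokens. The instance has one direction that needs MT updates at a high LR and another that needs them near the end. A TS or ZL schedule serving both must also fill the time between them. See Appendices B and F.

### 3.2 The rule extends to discrete SGD and sampling noise

**Theorem 3.2.** *Let the LR be nonincreasing.*

*(i) Consider $\theta_{j+1}=\theta_j-\eta_j([\gamma_jH+(1-\gamma_j)G]\theta_j+\xi_j)$ for $0\le j<N$, with $\eta_j>0$ and independent centered noise of covariance $\Sigma$. Let $n\le N$ be an integer and $0<\bar\lambda<1/\eta_0$. Put $\tilde\eta_j=\eta_j/(1-\bar\lambda\eta_j)$, with $\eta_j=0$ for $j\ge N$. Then $\gamma_j^\circ=1-\tilde\eta_{j+n}/\tilde\eta_j$ is universal for instances with all $\lambda_i\le\bar\lambda$. Its cost is at most $n(1+\ln(\tilde\eta_0/\tilde\eta_{N-1}))$.*

*(ii) In the SDE, replace $\nu_i$ by $\nu_i+\nu_i'\gamma(t)$, where $\nu_i'\ge0$ and $\theta_i(0)^2\ge h\nu_i'\eta_{\max}/(2\lambda_i)$. Rule (1) remains universal. For the subclass with all $\nu_i=0$ and the LR schedules of Assumption B.1, the overhead is $(\frac14+o(1))\ln\frac1\delta$.*

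The condition in (ii) says that training starts at or above the stationary error caused by MT sampling noise. The last statement shows that the logarithm persists when PT batches add no noise to MT-specific features.

## 4 Conclusion

In the noisy quadratic model, the LR schedule alone determines a data schedule that competes with every tuned alternative. We have identified the number of additional MT tokens this requires. Two directions remain: 1) Our results are theoretical, and rule (1) has not been tested on language models. 2) The model has no interference between the two data sources, and we do not know the overhead when their Hessians fail to commute.

## References

- M. Ball and M. Queyranne (2009). Toward robust revenue management: Competitive analysis of online booking. *Operations Research* 57, 950–963.
- B. Bordelon and F. Mori (2026). Theory of optimal learning rate schedules and scaling laws for a random feature model. arXiv:2602.04774.
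- R. El-Yaniv, A. Fiat, R. Karp and G. Turpin (2001). Optimal search and one-way trading online algorithms. *Algorithmica* 30.
- R. Ge, S. Kakade, R. Kidambi and P. Netrapalli (2019). The step decay schedule: A near optimal, geometrically decaying learning rate procedure for least squares. arXiv:1904.12838.
- S. Kotha and P. Liang (2026). Replaying pre-training data improves fine-tuning. arXiv:2603.04964.
- B. Li, Z. Wang, F. Chen, S. Zhao, R. Zheng and L. Wu (2026). Optimal learning rate schedules under functional scaling laws: Power decay and warmup–stable–decay. arXiv:2602.06797.
- K. Luo et al. (2026). How learning rate decay wastes your best data in curriculum-based LLM pretraining.
- R. Pan, H. Ye and T. Zhang (2021). Eigencurve: Optimal learning rate schedule for SGD on quadratic objectives with skewed Hessian spectrums. arXiv:2110.14109.
- D. Sleator and R. Tarjan (1985). Amortized efficiency of list update and paging rules. *Communications of the ACM* 28.
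- H. Wen, K. Luo, T. Yan, W. Chen and K. Lyu (2026). Data schedules and learning rate schedules should be designed together. arXiv:2610.29348.
- Z. Zhu, X. Wang, S. Wu, J. Fu and X. Liu (2026). How should LLMs consume high-quality data? Optimal data scheduling via quality-aware functional scaling laws. arXiv:2605.25698.

## Appendix A. Related Works

**Timing of scarce data.** Kotha and Liang (2026) report gains from replaying PT data. Luo et al. (2026) find that LR decay weakens the effect of good data placed late. Zhu et al. (2026) derive optimal data-quality and batch-size schedules when the sources differ in label noise. Their solutions use the spectral exponents.

**LR schedules and the spectrum.** Pan et al. (2021), Li et al. (2026), and Bordelon and Mori (2026) design LR schedules for a known spectrum. Ge et al. (2019) show that geometric decay is minimax optimal for least squares up to logarithmic factors. Rule (1) has a related structure: under slow decay it assigns about $n\ln2$ MT tokens to each halving of the LR. Our decision variable is the data schedule, and our benchmark is the exact optimum on each instance.

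**Competitive analysis.** Comparing against an optimum with fewer resources goes back to Sleator and Tarjan (1985). If time is reversed and the LR is read as a price, (4) is a continuous version of the nested booking limits of Ball and Queyranne (2009). The sum at the end of Appendix D is the one in their competitive ratio. See also El-Yaniv et al. (2001). Lower bounds from that literature do not transfer directly, because our benchmark is the final loss, not each value of $R_\gamma(t)$.

**Comparison with Wen et al. (2026).** The model and formulas (2) and (3) are theirs. They solve the constant-LR case, and the linear-decay case for a known spectrum with $1<b<3$ and large $T$. Their mixing ratio is proportional to $\eta^{-2(b-1)/(b+1)}$. We reuse that profile in Appendix E.2, and Lemma E.3 uses a scale-invariant form of their stationarity condition. They do not consider schedules that must serve several spectra under decay. By continuity in $b$, the overhead for their whole range $1<b<3$ has the asymptotics of $\Pi_3$.

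## Appendix B. Formal Statements of Theoretical Results

**Assumption B.1.** The LR is $\eta(t)=\eta_{\max}[\rho+(1-\rho)\varphi(1-t/T)]$ with $0\le\rho<1$. The fixed shape $\varphi$ is nondecreasing and Lipschitz, with $\varphi(0)=0$ and $\varphi(1)=1$. For some $p\ge1$ and $\varphi_0>0$, it satisfies $\varphi'(u)\sim\varphi_0pu^{p-1}$ as $u\to0$.

Linear decay, with or without a stable phase, has $p=1$. Cosine decay has $p=2$. Set

$$\delta=\rho+\alpha^p,\qquad \ell=\ln(1/\delta),\qquad\beta=2+1/p.$$

**Theorem B.1 (Overhead under Power-Type Decay).** *Under Assumption B.1, fix $b\in(1,\infty]$ and let $\delta\to0$. Then*

$$\Pi_b=\begin{cases}\Theta(1),&b<\beta,\\ \big((\beta+1)^{-1/\beta}+o(1)\big)\ln\ell,&b=\beta,\\ (c_b+o(1))\,\ell,&b>\beta,\end{cases}$$

*where*

$$c_b^{\,\beta}=\frac{\Gamma(\beta+1)}{(\beta+1)^{\beta+1}}\cdot\frac{(b-\beta)^\beta\,\Gamma(b-\beta+1)}{\Gamma(b+1)},$$

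*and the second factor is $1$ for $b=\infty$.*

**Theorem B.2 (Overhead of Tuned TS and ZL Schedules).** *Under Assumption B.1, fix $D\ge1$. For all small $\delta$ there is a two-dimensional instance on which every TS or ZL schedule $\hat\gamma$ with $J(\hat\gamma)\le D\inf_{|\gamma|\le n}J(\gamma)$ has $|\hat\gamma|\ge c\,\delta^{-1/(p+1)}n$. Here $c>0$ depends only on $D$ and $\varphi$.*

## Appendix C. Proof of Theorem 2.1

Write $\eta(s)=\int_0^\infty\mathbf 1\{\eta(s)>x\}\,dx$. Every feasible $\gamma$ then satisfies

$$R_\gamma(t)=\int_0^\infty\!\!\int_t^T\gamma(s)\mathbf 1\{\eta(s)>x\}\,ds\,dx\le\int_0^\infty\min\{n,m_t(x)\}\,dx .\tag{5}$$

Let $E_x=\{s:\eta(s)>x,\ m_s(x)<n\}$. This set consists of the last $n$ units of time at which the LR exceeds $x$, or all such times if there are fewer. Hence $E_x\cap[t,T]$ has measure $\min\{n,m_t(x)\}$.

Since $\eta\gamma^\circ=\int_0^\infty\mathbf 1_{E_x}dx$, the function $R_{\gamma^\circ}$ equals the right side of (5). Both (2) and (3) are nonincreasing in $R$, so $\gamma^\circ$ is universal.

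For (i), $E_x$ has measure at most $n$, and $\eta\ge\max\{x,\eta_{\max}/\kappa\}$ on it. Therefore

$$|\gamma^\circ|=\int_0^{\eta_{\max}}\!\!\int_{E_x}\frac{ds}{\eta(s)}\,dx\le\int_0^{\eta_{\max}}\frac{n\,dx}{\max\{x,\eta_{\max}/\kappa\}}=n(1+\ln\kappa).$$

For (ii), suppose $\eta$ is continuous at $t+n$, which holds for almost every $t$. Then $m_t(x)<n$ for $x>\eta(t+n)$, and $m_t(x)\ge n$ for $x<\eta(t+n)$. This gives (1).

The cost bound is immediate if $T\le2n$. Otherwise, the last $2n$ units cost at most $2n$. By $1-z\le-\ln z$, the rest costs at most

$$\int_0^{T-2n}\ln\frac{\eta(t)}{\eta(t+n)}\,dt=\int_0^n\ln\eta-\int_{T-2n}^{T-n}\ln\eta\le n\ln\frac{\eta(0)}{\eta(T-n)}.\qquad\blacksquare$$

## Appendix D. Proof of Theorem 2.2

**Step 1: The LR schedule.** Take $n=1$, an integer $m\ge2$ and a large number $M$. Set $S_j=\sum_{l=j}^mM^l$ and $S_{m+1}=0$. The LR has $m$ consecutive plateaus. Plateau $j$ has height $\eta_j=\kappa^{-(j-1)/(m-1)}$ and length $e^{S_j}/\eta_j^2\ge1$.

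**Step 2: One instance per plateau.** Instance $i$ has $\theta(0)=0$ and $2\lambda=\Lambda_i:=\sum_{j\le i}M^j/\eta_j$. Choose its noise variance so that $J(\gamma)=\int\eta^2e^{-\Lambda_iR_\gamma}$.

Consider the competitor that uses pure MT data on the last $M^j/(\Lambda_i\eta_j)$ units of each plateau $j\le i$, and PT data elsewhere. Its cost is $1$, and its loss has three parts.

- Before the MT block on plateau $j\le i$, we have $\Lambda_iR_\gamma=S_j-S_{i+1}$. This part of the plateau contributes at most $e^{S_{i+1}}$.
- Each plateau $j>i$ contributes $e^{S_j}\le e^{S_{i+1}}$.
- The MT blocks together contribute at most $1$.

Its loss is therefore at most $(m+1)e^{S_{i+1}}$.

**Step 3: The cost of matching all competitors.** Let $R_i$ be the value of $R_{\hat\gamma}$ at the start of plateau $i$, and let $R_{m+1}=0$. On instance $i$, that plateau alone gives $J(\hat\gamma)\ge e^{S_i-\Lambda_iR_i}$. Hence

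$$R_i\ge\frac{M^i-\ln(D(m+1))}{\Lambda_i}=\eta_i-o(1)\qquad(M\to\infty).$$

Summation by parts yields

$$|\hat\gamma|=\sum_{i=1}^m\frac{R_i-R_{i+1}}{\eta_i}=\frac{R_1}{\eta_1}+\sum_{i=2}^mR_i\Big(\frac1{\eta_i}-\frac1{\eta_{i-1}}\Big)\ge1+\sum_{i=2}^m\Big(1-\frac{\eta_i}{\eta_{i-1}}\Big)-o(1).$$

The last sum equals $(m-1)(1-\kappa^{-1/(m-1)})$, which tends to $\ln\kappa$. Choose $m$ large and then $M$ large. $\blacksquare$

## Appendix E. Proof of Theorem B.1

### E.1 Reduction and Auxiliary Lemmas

The classes $\mathcal P_b$ are invariant under rescaling time and the LR. We therefore set $T=1$ and divide the LR by $\eta_{\max}(1-\rho)\varphi_0$.

In this appendix and the next, we index time backward by $y=u^p$, where $u=1-t$. Thus $\eta(y)$ and $R_\gamma(y)$ are nondecreasing, and $y=1$ is the start of training. The measure $\eta^2du$ is proportional to $w(y)\,dy$, where $w=\eta^2y^{1/p-1}$.

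The proof uses the weight $w$ only through the following consequences of Assumption B.1. There is a constant $C\ge1$ such that, for small $\delta$:

- **(P1)** For $y\in[\delta,1]$, we have $y/C\le\eta(y)\le Cy$, $\;w(y)\le Cy^{\beta-1}$, and $\int_0^yw\le Cy^\beta$.
- **(P2)** As $y\to0$ and $y/\delta\to\infty$, both $\eta(y)/y$ and $w(y)/y^{\beta-1}$ tend to $1$.

In particular, every feasible $\gamma$ satisfies

$$R_\gamma(y)\le\alpha\eta(y)\le C\alpha y\qquad(y\ge\delta).\tag{6}$$

Let $k(x)=(1+x)^{-b}$, or $k(x)=e^{-x}$ if $b=\infty$. For $v>0$, define

$$F_v(\gamma)=\int_0^1w(y)\,k\Big(\frac{R_\gamma(y)}{\alpha v}\Big)dy,\qquad F_v^*=\inf_{|\gamma|\le\alpha}F_v(\gamma).$$

Implicit constants below do not depend on $\alpha$, $\rho$, $v$ or $\gamma$.

**Lemma E.1.** *A universal schedule satisfies $F_v(\hat\gamma)\le F_v^*$ for all $v>0$. Conversely, these inequalities and $R_{\hat\gamma}(1)\ge C\alpha$ imply universality.*

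*Proof.* Each $F_v$ is, up to a positive factor, a member of $\mathcal P_b$ with no bias term. For the converse, (6) handles the bias terms. When $b=\infty$, the variance is a nonnegative combination of the $F_v$. For finite $b$, exponent $b$ is immediate, and each exponent $b'<b$ is covered by the mixture

$$(g+R)^{-b'}=\frac{\Gamma(b)}{\Gamma(b')\Gamma(b-b')}\int_0^\infty x^{b-b'-1}(g+x+R)^{-b}dx.\qquad\square$$

**Lemma E.2.**

*(a) If $\delta\le y_1<y_2\le1$ and $\eta(y)\le Ky$ on $[y_1,y_2]$, then every $\gamma$ satisfies $\int_{y_1}^{y_2}R_\gamma y^{-2}dy\le K|\gamma|$.*

*(b) Let $r$ be nondecreasing and $K\alpha$-Lipschitz, with $K\ge1$, and let it vanish on $[0,(pCK)^p\delta]$. Then $r=R_\gamma$ for a schedule of cost $\int r'/\eta\,dy$. We call this schedule the ramp $r$.*

*(c) For $y_1\in[\delta,1]$, there is a schedule of cost $O(\alpha(1+\ln(y_1/\delta)))$ whose $R$ is at least $R_\gamma$ on $[0,y_1]$ for every feasible $\gamma$.*

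*Proof.* For (a), use $\gamma\,du=dR_\gamma/\eta$ and integrate by parts:

$$K|\gamma|\ge\frac{R_\gamma(y_1)}{y_1}+\int_{y_1}^{y_2}\frac{dR_\gamma}y=\frac{R_\gamma(y_2)}{y_2}+\int_{y_1}^{y_2}\frac{R_\gamma}{y^2}\,dy .$$

For (b), take $\gamma=r'(y)\,py/(u\eta)$. Where it is nonzero, $u\ge pCK\alpha$, so $\gamma\le pCK\alpha/u\le1$.

For (c), apply the construction in Appendix C to the last $y_1^{1/p}$ units of training. The cost follows from Theorem 2.1(ii), because the LR at $u=\alpha$ is at least a constant times $\delta$. $\square$

We combine schedules by taking their pointwise maximum. The resulting $R$ dominates that of each component, and the cost is at most the sum of their costs.

### E.2 The Case $b<\beta$

A schedule of cost below $\alpha$ is strictly improved by adding MT data, so $\Pi_b\ge1$.

For the upper bound, let $\sigma=(\beta+1)/(b+1)>1$ and fix $K\ge C$. Let $y_1$ be a sufficiently large constant multiple of $\delta$, depending on $K$. Form $\hat\gamma$ by combining Lemma E.2(c) on $[0,y_1]$ with the ramp $2K\alpha(y^\sigma-(y_1/2)^\sigma)_+$. Its cost is $O(\alpha)$, and $R_{\hat\gamma}\ge K\alpha y^\sigma$ on $[y_1,1]$.

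Let $\gamma$ be feasible. By convexity of $k$, the difference $F_v(\gamma)-F_v(\hat\gamma)$ is at least a positive multiple of

$$\int_{y_1}^1w(y)\Big(\frac{v+K}{v+Ky^\sigma}\Big)^{b+1}\big(K\alpha y^\sigma-R_\gamma(y)\big)\,dy .$$

The middle factor lies in $[1,y^{-\beta-1}]$. By (P1) and Lemma E.2(a), the integral is at least

$$\alpha\Big(K\int_{y_1}^1wy^\sigma dy-C^2\Big).$$

By (P2), for small $\delta$ the remaining integral exceeds a positive constant independent of $K$. A large fixed $K$ therefore makes the expression positive for all $v$. Lemma E.1 gives $\Pi_b=O(1)$.

### E.3 The Best Tuned Loss for $b\ge\beta$

Set

$$Z=\ln\ell,\quad y_-=Z^4\delta,\quad y_+=Z^{-3},\quad \mathcal W=[Z\delta,\,1/\ln Z],\quad\mathcal V=[Z^3\delta,\,Z^{-2}].$$

The limits in (P2) are uniform on $\mathcal W$. Writing $f_\gamma(y)=R_\gamma(y)/(\alpha y)$, Lemma E.2(a) gives

$$\int_{\mathcal W}f_\gamma(y)\frac{dy}y\le(1+o(1))\frac{|\gamma|}\alpha .\tag{7}$$

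All remaining ramps in this appendix are $O(\alpha)$-Lipschitz and vanish below $Z\delta$, so Lemma E.2(b) applies to them.

For $b>\beta$, define $r_*(z)=0$ on $[0,z_0]$, and for $z>z_0$ set

$$r_*(z)=\begin{cases}(z/z_0)^{(\beta+1)/(b+1)}-1,\quad z_0=\frac{\beta+1}{b-\beta},&b<\infty,\\ (\beta+1)\ln(z/z_0),\quad z_0=\beta+1,&b=\infty.\end{cases}$$

With $\zeta=|k'(0)|z_0^{\beta+1}$, direct integration gives

$$\int_0^\infty\frac{r_*}{z^2}dz=\int_0^\infty\frac{r_*'}{z}dz=1,\qquad A:=\int_0^\infty z^{\beta-1}k(r_*(z))\,dz=\frac\zeta\beta .$$

Also let $I=\int_0^\infty z^{\beta-1}k(z)\,dz$. This equals $\Gamma(\beta)\Gamma(b-\beta)/\Gamma(b)$ for finite $b$, and $\Gamma(\beta)$ for $b=\infty$. In both cases $c_b^{\,\beta}=I/A$.

**Lemma E.3.** *If $b>\beta$, then $F_v^*=(A+o(1))v^\beta$ uniformly for $v\in\mathcal V$.*

*Proof.* Fix $s\in(0,1)$ and use the ramp $\alpha v\,r_*(sy/v)$. Along any sequence with $\delta\to0$ and $v\in\mathcal V$, substitute $z=sy/v$. Dominated convergence with (P1) and (P2) shows that the cost is $(s+o(1))\alpha$ and the loss is $(s^{-\beta}A+o(1))v^\beta$. Here $[0,\delta]$ contributes only $O(\delta^\beta)=o(v^\beta)$. Letting $s\uparrow1$ proves the upper bound.

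For the lower bound, note that $|k'(r_*(z))|=\zeta z^{-\beta-1}$ for $z\ge z_0$, and $|k'(0)|\le\zeta z^{-\beta-1}$ for $z\le z_0$. So $r_*(z)$ minimizes the convex function $r\mapsto z^{\beta-1}k(r)+\zeta r/z^2$ over $r\ge0$.

For feasible $\gamma$, put $r(z)=R_\gamma(vz)/(\alpha v)$. Then

$$\int_{\mathcal W/v}z^{\beta-1}k(r)\,dz\ge\int_{\mathcal W/v}\Big[z^{\beta-1}k(r_*)+\frac{\zeta r_*}{z^2}\Big]dz-\zeta\int_{\mathcal W/v}\frac r{z^2}\,dz .$$

The intervals $\mathcal W/v$ exhaust $(0,\infty)$ uniformly. The first term on the right therefore tends to $A+\zeta$, and (7) bounds the subtracted term by $\zeta+o(1)$. Apply (P2). $\square$

**Lemma E.4.** *Let $b=\beta$. The following bounds are uniform in $v$.*

*(a) For $v\in\mathcal V$, we have $F_v^*\le(1+o(1))v^\beta\ln^{\beta+1}(1/v)$.*

*(b) Let $0<v\le Z^{-2}$, $\bar v=\max\{v,y_-\}$ and $\Lambda=\ln(1/\bar v)$. For every feasible $\gamma$, the interval $[y_-,1]$ contributes at least $(1-o(1))v^\beta\Lambda^{\beta+1}$ to $F_v(\gamma)$.*

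*Proof.* The integrand of $F_v$ can now be written as

$$v^\beta\,\frac{w(y)}{y^{\beta-1}}\Big(\frac vy+f_\gamma(y)\Big)^{-\beta}\frac{dy}y .\tag{8}$$

The part of $[v,1]$ above $\mathcal W$ has logarithmic length $\ln\ln Z=o(\ln(1/v))$.

For (a), fix $s\in(0,1)$ and use the ramp $s\alpha(y-v)_+/\ln(1/v)$. It costs $(s+o(1))\alpha$ and satisfies $v/y+f_\gamma\ge s/\ln(1/v)$ on $[v,1]$. The interval $[0,v]$ contributes at most $Cv^\beta$. Integrate (8) and let $s\uparrow1$.

For (b), the interval $E=[\Lambda\bar v,1/\ln Z]$ lies in $\mathcal W\cap[y_-,1]$ and has logarithmic length $(1-o(1))\Lambda$. By (7),

$$\int_E\Big(\frac vy+f_\gamma\Big)\frac{dy}y\le\frac1\Lambda+1+o(1).$$

Jensen's inequality for $x\mapsto x^{-\beta}$, applied to (8) on $E$, gives the claim. $\square$

### E.4 Lower Bounds on the Overhead

Let $\hat\gamma$ be universal, and write $f=f_{\hat\gamma}$. We average its guarantees over the unknown scale $v$. Fix $Q>2$.

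**The case $b>\beta$.** By Lemmas E.1 and E.3, uniformly for $v\in\mathcal V$,

$$\int_{v/Q}^{Qv}(y/v)^\beta\,k\big(f(y)y/v\big)\frac{dy}y\le A+o(1).$$

Integrate against $dv/v$ over $\mathcal V$, exchange the integrals, and retain only $y\in[QZ^3\delta,Z^{-2}/Q]$. For these $y$, the inner integral equals $\Psi_Q(f(y))$, where

$$\Psi_Q(x)=\int_{1/Q}^Qz^{\beta-1}k(xz)\,dz$$

is convex and decreasing. The ranges of $v$ and $y$ both have logarithmic length $(1+o(1))\ell$. Jensen's inequality and (7) give

$$\Psi_Q\Big((1+o(1))\frac{|\hat\gamma|}{\alpha\ell}\Big)\le A+o(1).$$

Every finite limit point $x$ of $|\hat\gamma|/(\alpha\ell)$ thus satisfies $\Psi_Q(x)\le A$ for all $Q$. Letting $Q\to\infty$ gives $Ix^{-\beta}\le A$, that is, $x\ge c_b$.

**The case $b=\beta$.** Write $L=\ln(1/y)$ and $\Lambda=\ln(1/v)\in[2\ln Z,\ell-3\ln Z]$. For small $\delta$ and $\Lambda/Q\le L\le(1-1/Q)\Lambda$, we have $y\in\mathcal W$ and $v/y\le e^{-L/Q}\le L^{-2}$.

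Put $\chi(L)=Lf(e^{-L})+1/L$. Equation (8) and Lemma E.4(a) imply

$$\int_{\Lambda/Q}^{(1-1/Q)\Lambda}(L/\Lambda)^{\beta+1}\chi(L)^{-\beta}\frac{dL}L\le1+o(1).$$

Integrate against $d\Lambda/\Lambda$, exchange the integrals, and retain only $L\in E=[2\ln Z,(\ell-3\ln Z)/Q]$. The inner integral becomes $q_Q\chi(L)^{-\beta}$, where

$$q_Q=\frac{(1-1/Q)^{\beta+1}-Q^{-\beta-1}}{\beta+1}.$$

The ranges of $\Lambda$ and $L$ both have logarithmic length $(1+o(1))\ln\ell$. By Jensen's inequality and (7),

$$(q_Q^{1/\beta}-o(1))\ln\ell\le\int_E\chi\frac{dL}L\le(1+o(1))\frac{|\hat\gamma|}\alpha+o(1).$$

Letting $Q\to\infty$ gives the constant $(\beta+1)^{-1/\beta}$.

### E.5 Matching Upper Bounds

Let $c$ be the leading constant claimed in the theorem. Fix $c<c'<c''$, and enlarge $C$ so that $C\ge c'$. Set $\psi(y)=y$ if $b>\beta$, and $\psi(y)=y/\ln(e/y)$ if $b=\beta$.

**Step 1: Construction.** Form $\hat\gamma$ by combining:

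- the schedule of Lemma E.2(c) on $[0,2Z\delta]$;
- the two ramps $4C\alpha(\min\{y,y_2\}-y_1/2)_+$, for $[y_1,y_2]=[2Z\delta,y_-]$ and $[y_1,y_2]=[y_+,1]$;
- the main ramp $c''\alpha(\psi(y)-\psi(Z\delta))_+$.

The main ramp costs $(c''+o(1))\alpha\ell$ if $b>\beta$, and $(c''+o(1))\alpha\ln\ell$ if $b=\beta$. The other components cost $O(\alpha\ln Z)=o(\alpha\ln\ell)$.

Since $\psi(Z\delta)\le Z^{-3}\psi(y)$ for $y\ge y_-$, for small $\delta$ we have

$$R_{\hat\gamma}\ge c'\alpha\psi\ \text{ on }[2Z\delta,1],\qquad R_{\hat\gamma}\ge2C\alpha y\ \text{ on }[2Z\delta,y_-]\cup[y_+,1].\tag{9}$$

Fix a feasible $\gamma$. By (6), (9) and Lemma E.2(c), $R_{\hat\gamma}\ge R_\gamma$ outside $[y_-,y_+]$. Any excess of $F_v(\hat\gamma)$ over $F_v(\gamma)$ must therefore come from that interval. By Lemma E.1, it remains to prove $F_v(\hat\gamma)\le F_v(\gamma)$ for every $v$.

**Step 2: $v\ge Z^{-2}$.** The excess is at most

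$$\int_{y_-}^{y_+}w\,[k(0)-k(Cy/v)]\,dy\lesssim Z^{-3(\beta+1)}/v .$$

On $[Z^{-2}/2,Z^{-2}]$, the schedule $\hat\gamma$ gains at least

$$\int w\,[k(Cy/v)-k(2Cy/v)]\,dy\ge|k'(2C)|\int w\,\frac{Cy}v\,dy\gtrsim Z^{-2(\beta+1)}/v .$$

The gain is larger when $\delta$ is small.

**Step 3: $b>\beta$ and $v\in\mathcal V$.** By (9) and dominated convergence,

$$F_v(\hat\gamma)\le C(2Z\delta)^\beta+\int_{2Z\delta}^1w\,k(c'y/v)\,dy=\big(I(c')^{-\beta}+o(1)\big)v^\beta .$$

Since $I(c')^{-\beta}<A$, Lemma E.3 gives the required inequality.

**Step 4: $b>\beta$ and $v\le y_0:=Z^3\delta$.** Let $b'=\min\{b,\beta+1\}$. For $s,x\ge1$, both kinds of kernel satisfy

$$k(x)-k(2x)\gtrsim k(x),\qquad k(sx)\lesssim s^{-b'}k(x).$$

The first bound shows that the gain on $[y_0,2y_0]$ is $\gtrsim y_0^\beta k(2Cy_0/v)$. The second bounds the excess by

$$C\int_{Zy_0}^\infty y^{\beta-1}k(c'y/v)\,dy\lesssim Z^{\beta-b'}\,y_0^\beta\,k(2Cy_0/v).$$

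Since $b'>\beta$, the gain is again larger.

**Step 5: $b=\beta$ and $v\le Z^{-2}$.** Take $\bar v$ and $\Lambda$ as in Lemma E.4(b). The interval $[y_-,\bar v]$ contributes at most $Cv^\beta$ to $F_v(\hat\gamma)$. By (8) and (9), the interval $[\bar v,1]$ contributes at most

$$\frac{v^\beta}{(c')^{\beta}}\int_{\bar v}^1\frac{w(y)}{y^{\beta-1}}\ln^\beta(e/y)\frac{dy}y=\frac{1+o(1)}{(\beta+1)(c')^\beta}\,v^\beta\Lambda^{\beta+1}.$$

Because $(\beta+1)(c')^\beta>1$, their sum is below the bound in Lemma E.4(b). On $[0,y_-]$ we already have pointwise domination.

Hence $\hat\gamma$ is universal for all small $\delta$. Letting $c''\downarrow c$ completes the proof. $\blacksquare$

## Appendix F. Proof of Theorem B.2

Use the notation of Appendix E with $b=\infty$. Let $v$ be a sufficiently large constant multiple of $\delta$.

**Step 1: A good feasible schedule.** By Lemma E.2(b) and (P1), the ramp $\alpha v\,r_*(y/(2Cv))$ is a valid schedule of cost at most $\alpha/2$. It has $F_v\le C_1v^\beta$ for a constant $C_1$. Combine it with pure MT data on the first $\alpha/2$ units of training. The result is feasible and also has $R(1)\ge2c_1\alpha$ for a constant $c_1>0$.

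**Step 2: The instance.** Using one coordinate with only noise and one with only initial error, choose

$$J(\gamma)=\frac{F_v(\gamma)}{C_1v^\beta}+(2D)^{\,2-R_\gamma(1)/(c_1\alpha)} .$$

The best feasible loss is at most $2$. A schedule $\hat\gamma$ within a factor $D$ of it therefore satisfies

$$F_v(\hat\gamma)\le2DC_1v^\beta,\qquad R_{\hat\gamma}(1)\ge c_1\alpha.\tag{10}$$

**Step 3: The final ratio must be large.** Here $w\ge y^{\beta-1}/C^2$ on $[\delta,1]$. For constant $K\ge2$, monotonicity of $R_{\hat\gamma}$ gives

$$F_v(\hat\gamma)\gtrsim(Kv)^\beta e^{-R_{\hat\gamma}(Kv)/(\alpha v)},$$

with an implicit constant independent of $K$. For $K$ large in terms of $D$, (10) forces $R_{\hat\gamma}(Kv)\ge\alpha v$. A TS or ZL schedule has $R_{\hat\gamma}(Kv)\le\gamma_{\rm end}\,CKv\,(Kv)^{1/p}$. Hence $\gamma_{\rm end}\gtrsim\alpha\delta^{-1/p}$.

**Step 4: The cost must be large.** Write $|\hat\gamma|=x\alpha$. The MT window has length at most $2x\alpha/\gamma_{\rm end}\lesssim x\delta^{1/p}$, so the LR inside it is $O((1+x^p)\delta)$. The second inequality of (10) gives $x(1+x^p)\delta\gtrsim1$. For small $\delta$, this implies $x\gtrsim\delta^{-1/(p+1)}$. $\blacksquare$

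## Appendix G. Proof of Theorem 3.2

**Part (i).** The final second moment in a direction with eigenvalue $\lambda$ is a nonnegative combination of the squares of

$$P_l(\gamma)=\prod_{j=l}^{N-1}(1-\lambda\eta_j\gamma_j),\qquad0\le l\le N,$$

with coefficients independent of $\gamma$. For feasible $\gamma$, concavity gives $1-\lambda\eta_j\gamma_j\ge(1-\lambda\eta_j)^{\gamma_j}$. Since the LR is nonincreasing and $\sum_j\gamma_j\le n$,

$$P_l(\gamma)\ge\prod_{j=l}^{l+n-1}(1-\lambda\eta_j).$$

Our schedule satisfies $\eta_j\gamma_j^\circ=(\eta_j-\eta_{j+n})/(1-\bar\lambda\eta_{j+n})$. For $\lambda\le\bar\lambda$, this yields

$$0\le1-\lambda\eta_j\gamma_j^\circ\le\frac{1-\lambda\eta_j}{1-\lambda\eta_{j+n}}.$$

The product telescopes, so $P_l(\gamma^\circ)\le P_l(\gamma)$ for every $l$. The cost is at most

$$n+\sum_{j<N-n}\ln\frac{\tilde\eta_j}{\tilde\eta_{j+n}}\le n+n\ln\frac{\tilde\eta_0}{\tilde\eta_{N-1}}.$$

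**Part (ii).** Return to forward time, and let $t_x=\sup\{t:\eta(t)>x\}$ for $x<\eta_{\max}$. Decompose one factor of $\eta$ into level sets and use $R_\gamma'=-\eta\gamma$. The additional term in the second moment becomes

$$h\nu'\!\int_0^T\!\eta^2\gamma\,e^{-2\lambda R_\gamma}dt=\frac{h\nu'}{2\lambda}\Big[\int_0^{\eta_{\max}}\!e^{-2\lambda R_\gamma(t_x)}dx-\eta_{\max}e^{-2\lambda R_\gamma(0)}\Big].$$

By the assumption on $\theta(0)$, the bias term absorbs the negative term. The loss is thus still nonincreasing in $R_\gamma$, and Appendix C proves universality.

Now let all $\nu_i=0$, and assume Assumption B.1. Up to a constant independent of $\gamma$, each coordinate contributes a nonnegative combination of $e^{-2\lambda R_\gamma(0)}$ and $\int e^{-2\lambda R_\gamma}|d\eta|$. The first coefficient can be made zero.

Lemma E.1 therefore holds with $b=\infty$ and $w=d\eta/dy$. This weight satisfies (P1) and (P2) with $\beta=1$. Appendices E.3–E.5 apply unchanged and give the constant $\Gamma(2)/2^2=1/4$. $\blacksquare$
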